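\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\ph{\varphi}
\def\ox{\bar{x}}
\def\O{\Omega}
\def\Lm{\Lambda}
\def\lm{\lambda}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\B{\mathbb{B}}
\def\I{\mathcal{I}}
\def\T{\mathcal{T}}
\def\Hat{\widehat}
\def\dn{\downarrow}
\def\h{\hfill\square}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\epi}{epi}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf NORMALS TO ARBITRARY INTERSECTIONS OF CLOSED SETS:\\
A TANGENTIAL FORMULA AND THE OPTIMAL CLOSURE\\ IN THE INTERSECTION RULE}
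\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small{\bf Abstract.} Mordukhovich and Phan proved that, under the conical hull intersection property (CHIP) and a normal qualification condition, every Fr\'echet normal to a countable intersection of closed sets in $\R^n$ is a limit of finite sums of basic normals to these sets. We prove this rule under the CHIP alone, for arbitrary systems in Asplund spaces, with limits uniform on compact sets. We then show that, in every Asplund space, this is the finest locally convex topology for which the rule holds. Under the weak CHIP the finest one is the Mackey topology. The rule follows from an exact tangential formula for sums of basic normal cones, which needs no qualification and also gives a necessary and sufficient substitute for the CHIP.}

\section{Introduction}

Necessary optimality conditions for problems with infinitely many constraints depend on expressing normals to the feasible set through normals to the individual constraint sets. Let $\{\O_i\}_{i\in\I}$ be closed sets, let $\ox\in\O:=\bigcap_{i\in\I}\O_i$, and put
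\begin{equation}\label{Sigma}
\Sigma(\ox):=\Big\{\sum_{i\in I}x^*_i\;\Big|\;x^*_i\in N(\ox;\O_i),\;I\subset\I\mbox{ finite}\Big\},
\end{equation}
where $N$ is the basic/limiting normal cone. Our subject is the {\em intersection rule}
\begin{equation}\label{rule}
\Hat N(\ox;\O)\subset\cl_\tau\Sigma(\ox)
\end{equation}
for Fr\'echet normals, where $\tau$ is a topology on the dual space. Mordukhovich and Phan \cite[Theorem~3.12]{MP2} derived \eqref{rule} for countable systems in $\R^n$ from their tangential extremal principle \cite{MP1}. They assumed the conical hull intersection property (CHIP) and the normal qualification condition (NQC).

The strongest later results known to us are the following. P\'erez-Aros \cite[Theorems~3.8 and~4.5]{PA} obtained qualification-free fuzzy rules for arbitrary families in Asplund spaces, with errors in weak$^*$ neighborhoods. For cones they give \eqref{rule} with the weak$^*$ closure, and it follows that neither the NQC nor countability is needed in $\R^n$. Mordukhovich and P\'erez-Aros \cite[Theorem~4.2 and Section~5]{MPA} proved counterparts for essential intersections of measurable multifunctions in $\R^n$.

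The set $\Sigma(\ox)$ is usually nonconvex, so in infinite dimensions the strength of \eqref{rule} depends heavily on $\tau$, even in Hilbert spaces. Its weak$^*$ closure can be the whole dual space for very simple cones (Example~\ref{ex}). This paper determines the best possible $\tau$. For every Asplund space $X$ and every locally convex topology $\tau$ on $X^*$ we prove the following.
\begin{itemize}
\item Rule \eqref{rule} holds for all systems with the CHIP {\em if and only if} $\tau$ is coarser than the topology $\tau_c$ of uniform convergence on norm compact sets.
\item Rule \eqref{rule} holds for all systems with the weak CHIP {\em if and only if} $\tau$ is coarser than the Mackey topology $\tau_M$. In reflexive spaces this gives the norm closure.
\item The theorem of \cite{MP2}, read with the norm closure and with all its hypotheses kept, is true in $X$ {\em if and only if} $\dim X<\infty$.
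\end{itemize}
We also improve the hypothesis, already in $\R^n$. It suffices to check a convexified CHIP along one sequence of scales, and a scalarized form of this property is necessary and sufficient for the inclusion $N(\ox;\O)\subset\cl_{\tau_c}\Sigma(\ox)$.

The closest negative result we know is that of Vanderwerff and Zhu \cite{VZ}: the norm fuzzy sum rule for lower semicontinuous functions fails in every infinite-dimensional Banach space. Our counterexample must meet further demands. It consists of cones, it controls all weak$^*$ limits of their normals, it satisfies the NQC, and it works for an arbitrary prescribed noncompact set of test directions.

Section~2 collects the tools we use. Section~3 contains the tangential formula and the intersection rules. Section~4 proves that the two topologies are optimal. Section~5 gives optimality conditions for problems with infinitely many constraints.

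Throughout, $X$ is a real Asplund space, $\B$ and $\B^*$ are the closed unit balls of $X$ and $X^*$, $\N:=\{1,2,\ldots\}$, and $\I$ is an arbitrary nonempty index set. The support function of $D\subset X$ is $\sigma_D(x^*):=\sup_{v\in D}\la x^*,v\ra$.

\section{Tools of Variational Analysis}

We refer to \cite{M} for the variational facts below and to \cite{FHHMZ} for those on Banach spaces.

Let $\O\subset X$ be closed and $\ox\in\O$. The {\em contingent cone} $T(\ox;\O)$ consists of the limits of sequences $v_k\in(\O-\ox)/t_k$ with $t_k\dn0$. Taking weak limits instead gives the {\em weak contingent cone} $T_w(\ox;\O)$. The cone of {\em Fr\'echet normals} is
\[
\Hat N(\ox;\O):=\Big\{x^*\in X^*\;\Big|\;\limsup_{\O\ni x\to\ox}\frac{\la x^*,x-\ox\ra}{\|x-\ox\|}\le0\Big\}.
\]
Its elements are nonpositive on $T_w(\ox;\O)$, and hence on $T(\ox;\O)$. The {\em basic normal cone} $N(\ox;\O)$ consists of the weak$^*$ limits of sequences $x^*_k\in\Hat N(x_k;\O)$ with $\O\ni x_k\to\ox$. If $\Lm$ is a closed cone, then $T(0;\Lm)=\Lm$ and $\Hat N(x;\Lm)\subset N(0;\Lm)$ for all $x\in\Lm$.

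The subdifferentials $\Hat\partial\ph(\ox)$ and $\partial\ph(\ox)$ consist of those $x^*$ for which $(x^*,-1)$ is, respectively, a Fr\'echet or a basic normal to $\epi\ph$ at $(\ox,\ph(\ox))$. For convex functions both are the usual subdifferential.

The system $\{\O_i\}_{i\in\I}$ has the {\em CHIP} at $\ox$ if $T(\ox;\bigcap_i\O_i)=\bigcap_iT(\ox;\O_i)$, and the {\em weak CHIP} if the same equality holds for $T_w$. Every system of closed cones has the CHIP at the origin. A countable system satisfies the {\em NQC} at $\ox$ if $\sum_ix^*_i=0$ with $x^*_i\in N(\ox;\O_i)$ forces $x^*_i=0$ for all $i$.

Finite products of Asplund spaces are Asplund, and bounded sequences in $X^*$ have weak$^*$ convergent subsequences. Besides Ekeland's principle, we use the following result of Fabian \cite{F}; see \cite[Theorem~2.33]{M}.

\begin{Theorem}\label{fuzzy} {\bf (semi-Lipschitzian fuzzy sum rule).} Let $f$ be Lipschitz continuous and $h$ proper and lower semicontinuous on an Asplund space, and let $\bar v$ minimize $f+h$. Then for every $\gamma>0$ there are $u,v\in\bar v+\gamma\B$ with $|h(v)-h(\bar v)|\le\gamma$ and $0\in\Hat\partial f(u)+\Hat\partial h(v)+\gamma\B^*$.
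\end{Theorem}

The topology $\tau_c$ on $X^*$ is generated by the seminorms $\sigma_D$ with $D\subset X$ convex, symmetric, and norm compact. Weakly compact sets $D$ give in the same way the Mackey topology $\tau_M$. In both cases $x^*$ belongs to the closure of $E\subset X^*$ exactly when
\begin{equation}\label{closure}
\inf_{u^*\in E}\sigma_D(x^*-u^*)=0\;\mbox{ for all the corresponding sets }D.
\end{equation}
We have $w^*\subset\tau_c\subset\tau_M$, and $\tau_M$ is the norm topology if and only if $X$ is reflexive. By the Banach--Dieudonn\'e theorem, a set is $\tau_c$-closed if and only if its intersections with all balls $r\B^*$ are weak$^*$ closed. Weak$^*$ convergent sequences converge in $\tau_c$.

\section{Tangent Sets and Normals to Arbitrary Intersections}

We first convert a penalty estimate on a convex set of directions into normals. The lemma is in the spirit of the multidirectional mean value inequality of Clarke and Ledyaev \cite{CL}, and its proof uses the standard decoupling technique.

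\begin{Lemma}\label{pen} {\bf (normals from a penalty estimate).} Let $C_1,\ldots,C_p$ and $D$ be closed subsets of $X$ containing the origin, with $D$ bounded and convex. Suppose that $x^*\in X^*$, $\alpha\ge0$, and $M>\sigma_D(x^*)$ satisfy
\begin{equation}\label{pen1}
\la x^*,v\ra\le\alpha+M\sum_{i=1}^p\dist(v;C_i)\;\mbox{ for all }v\in D.
\end{equation}
Then for every $\eta>0$ there are $v_i\in C_i$ and $x^*_i\in\Hat N(v_i;C_i)$, $i=1,\ldots,p$, such that
\[
\dist(v_i;D)\le2,\qquad\|x^*_i\|\le M+\eta,\qquad\sigma_D\Big(x^*-\sum_{i=1}^px^*_i\Big)\le\alpha+\eta.
\]
\end{Lemma}
{\bf Proof.} Put $\beta:=\alpha+\eta/2$ and choose $\gamma\in(0,1)$ with $2\gamma<\eta$ and $2(p+1)\gamma\sup_{v\in D}\|v\|\le\eta/2$. Let $\mu$ be the Minkowski gauge of $D$. Set $\psi:=\beta\mu$ on $D$ and $\psi:=\infty$ elsewhere; this function is convex and lower semicontinuous. On $X^{p+1}$ with the sum norm define
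\[
f(v_0,\ldots,v_p):=-\la x^*,v_0\ra+M\sum_{i=1}^p\|v_i-v_0\|,\qquad h(v_0,\ldots,v_p):=\psi(v_0)+\sum_{i=1}^p\delta_{C_i}(v_i),
\]
where $\delta_{C_i}$ is the indicator function of $C_i$. Both functions vanish at the origin, $h\ge0$, and $f\ge-\alpha$ on the domain of $h$ by \eqref{pen1}. Ekeland's principle gives a point $\bar v$ with $(f+h)(\bar v)\le0$ that minimizes $f+h+\gamma\|\cdot-\bar v\|$. Hence $h(\bar v)\le\alpha$ and $f(\bar v)\le0$. The last inequality and the choice of $M$ yield $\|\bar v_i-\bar v_0\|\le1$.

Apply Theorem~\ref{fuzzy} to $h$ and the convex function $f+\gamma\|\cdot-\bar v\|$. We get a point $v$ with $\|v-\bar v\|\le\gamma$ and $h(v)\le\alpha+\gamma<\beta$, an element $(x^*_0,\ldots,x^*_p)\in\Hat\partial h(v)$, and a subgradient $(u^*_0,\ldots,u^*_p)$ of $f$ at some point such that $\|x^*_i+u^*_i\|\le2\gamma$ for $i=0,\ldots,p$.

For $i\ge1$ we have $x^*_i\in\Hat N(v_i;C_i)$ and $\dist(v_i;D)\le2$. Also $\|u^*_i\|\le M$, so $\|x^*_i\|\le M+\eta$. Adding $(w,\ldots,w)$ to the argument changes $f$ by $-\la x^*,w\ra$. Thus $\sum_{i=0}^pu^*_i=-x^*$, and so
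\begin{equation}\label{pen2}
\Big\|x^*-\sum_{i=0}^px^*_i\Big\|\le2(p+1)\gamma.
\end{equation}
Finally, $x^*_0\in\partial\psi(v_0)$ and $\mu(v_0)<1$. For $w\in D$ and small $s>0$ we have $\mu(v_0+sw)\le\mu(v_0)+s\le1$, whence $\la x^*_0,w\ra\le\beta$. Therefore $\sigma_D(x^*_0)\le\beta$, and \eqref{pen2} gives the last estimate of the lemma. $\h$\medskip

The contingent cone merges what a set looks like at all small scales. We keep the scales apart and allow the base point to move, as is customary for blow-up limits in geometric measure theory.

\begin{Definition}\label{tset} {\bf (tangent sets).} Let $\O\ni x_k\to\ox$ and $t_k\dn0$. The {\sc tangent set} to $\O$ at $\ox$ generated by these sequences consists of all limits of sequences $v_l\in(\O-x_{k_l})/t_{k_l}$ with $k_l\to\infty$. Weak limits give the {\sc weak tangent set}. The collections of all such sets are denoted by $\T(\ox;\O)$ and $\T_w(\ox;\O)$, respectively.
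\end{Definition}

All these sets contain the origin. If $x_k\equiv\ox$, they lie in $T(\ox;\O)$ and $T_w(\ox;\O)$, respectively. The next theorem is a nonconvex counterpart of the polarity between intersections of convex tangent cones and sums of normal cones.

\begin{Theorem}\label{formula} {\bf (tangential formula for sums of basic normal cones).} Let $\{\O_i\}_{i\in\I}$ be closed subsets of $X$ containing $\ox$, let $x^*\in X^*$, and let $D\subset X$ be convex with $0\in D$.

{\bf (i)} If $D$ is norm compact, then
\begin{equation}\label{form}
\inf_{u^*\in\Sigma(\ox)}\sigma_D(x^*-u^*)=\inf_{S_i\in\T(\ox;\O_i),\,i\in\I}\;\sup\Big\{\la x^*,v\ra\;\Big|\;v\in D\cap\bigcap_{i\in\I}S_i\Big\}.
\end{equation}

{\bf (ii)} If $D$ is weakly compact, then the inequality ``$\le$'' holds in \eqref{form} with $\T_w$ in place of $\T$.
\end{Theorem}
{\bf Proof.} We prove ``$\le$'' in both cases at once. Let $S_i$ be the tangent set, respectively the weak tangent set, generated by $x_{ik}$ and $t_{ik}$. Put
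\[
C_{ik}:=\frac{\O_i-x_{ik}}{t_{ik}},\qquad A_{im}:=\Big\{v\in D\;\Big|\;\dist(v;C_{ik})\le\frac1m\mbox{ for some }k\ge m\Big\}.
\]
The sets $A_{im}$ decrease in $m$. We claim that their weak closures satisfy
\begin{equation}\label{claim}
\bigcap_{m\in\N}\cl_wA_{im}\subset D\cap S_i.
\end{equation}
Take $v$ from the left-hand side. In case (i) the weak and norm topologies agree on $D$, so there are $v_m\in A_{im}$ with $v_m\to v$. In case (ii) the Eberlein--\v Smulian theorem provides, for each $m$, a sequence in $A_{im}$ converging weakly to $v$. All these sequences lie in one separable closed subspace $Z$, and the weakly compact set $D\cap Z$ is weakly metrizable. Hence there are $v_m\in A_{im}$ converging weakly to $v$. In either case $v_m$ is within $2/m$ of a point of $C_{ik_m}$ for some $k_m\ge m$, which proves \eqref{claim}.

Let $\alpha$ exceed the supremum of $x^*$ on $D\cap\bigcap_iS_i$; then $\alpha>0$. By \eqref{claim} the weakly compact sets $\{v\in\cl_wA_{im}\,|\,\la x^*,v\ra\ge\alpha\}$, $i\in\I$, $m\in\N$, have empty intersection. So there are a finite set $I\subset\I$ and $m\in\N$ such that each $v\in D$ with $\la x^*,v\ra\ge\alpha$ lies outside $A_{im}$ for some $i\in I$. With $M:=m(\sigma_D(x^*)+1)$ this gives
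\[
\la x^*,v\ra\le\alpha+M\sum_{i\in I}\dist(v;C_{ik})\;\mbox{ for all }v\in D\mbox{ and }k\ge m.
\]
Lemma~\ref{pen} with $\eta=1/k$ yields, for $i\in I$, bounded sequences $v_{ik}\in C_{ik}$ and
\[
x^*_{ik}\in\Hat N(v_{ik};C_{ik})=\Hat N(x_{ik}+t_{ik}v_{ik};\O_i)\quad\mbox{with}\quad\sigma_D\Big(x^*-\sum_{i\in I}x^*_{ik}\Big)\le\alpha+\frac1k.
\]
Since $x_{ik}+t_{ik}v_{ik}\to\ox$, along a subsequence each $x^*_{ik}$ converges weak$^*$ to some $x^*_i\in N(\ox;\O_i)$. The function $\sigma_D$ is weak$^*$ lower semicontinuous, so $\sigma_D(x^*-\sum_{i\in I}x^*_i)\le\alpha$. This proves ``$\le$''.

To prove ``$\ge$'' in (i), take $u^*=\sum_{i\in I}x^*_i\in\Sigma(\ox)$. For $i\in I$ choose $\O_i\ni x_{ik}\to\ox$ and $x^*_{ik}\in\Hat N(x_{ik};\O_i)$ converging weak$^*$ to $x^*_i$. Then choose $t_{ik}\dn0$ such that
\[
\la x^*_{ik},v\ra\le\|v\|/k\;\mbox{ whenever }\;x_{ik}+t_{ik}v\in\O_i\;\mbox{ and }\;\|v\|\le k.
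\]
The sequence $\{x^*_{ik}\}_k$ is bounded, so passing to the limit shows that $x^*_i\le0$ on the tangent set $S_i$ generated by $x_{ik}$ and $t_{ik}$. Choose $S_i$ arbitrarily for $i\notin I$. Every $v\in D\cap\bigcap_iS_i$ then satisfies $\la x^*,v\ra\le\la x^*-u^*,v\ra\le\sigma_D(x^*-u^*)$, as required. $\h$\medskip

We can now state the main calculus result.

\begin{Theorem}\label{main} {\bf (normals to arbitrary set intersections).} Let $\{\O_i\}_{i\in\I}$ be closed subsets of $X$, and let $\ox\in\O:=\bigcap_{i\in\I}\O_i$.

{\bf (i)} Suppose that the CHIP holds at $\ox$ or, more generally, that
\begin{equation}\label{one}
\bigcap_{i\in\I}S_i\subset\cl\co T(\ox;\O)\;\mbox{ for some }\;S_i\in\T(\ox;\O_i),\;i\in\I.
\end{equation}
Then $\Hat N(\ox;\O)\subset\cl_{\tau_c}\Sigma(\ox)$.

{\bf (ii)} Suppose that the weak CHIP holds at $\ox$ or, more generally, that \eqref{one} holds with $T_w$ and $\T_w$. Then $\Hat N(\ox;\O)\subset\cl_{\tau_M}\Sigma(\ox)$. If $X$ is reflexive, this is the norm closure.

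{\bf (iii)} The inclusion $N(\ox;\O)\subset\cl_{\tau_c}\Sigma(\ox)$ holds if and only if
\begin{equation}\label{scal}
\inf_{S_i\in\T(\ox;\O_i),\,i\in\I}\sigma_{D\cap\bigcap_iS_i}(x^*)\le\sigma_{D\cap S}(x^*)
\end{equation}
for all $S\in\T(\ox;\O)$, all $x^*\in X^*$, and all nonempty compact convex symmetric sets $D\subset X$.
\end{Theorem}
{\bf Proof.} The CHIP implies \eqref{one}, as one sees by taking $x_{ik}\equiv\ox$. Under \eqref{one} every $x^*\in\Hat N(\ox;\O)$ is nonpositive on $\bigcap_iS_i$. Hence both sides of \eqref{form} vanish for every compact convex symmetric $D$, and (i) follows from \eqref{closure}. The same argument with Theorem~\ref{formula}(ii) proves (ii).

For (iii), apply \eqref{form} to the given system and to the system consisting of $\O$ alone. The condition in (iii) then says that
\[
\inf_{u^*\in\Sigma(\ox)}\sigma_D(x^*-u^*)\le\inf_{u^*\in N(\ox;\O)}\sigma_D(x^*-u^*)\;\mbox{ for all }x^*\mbox{ and }D.
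\]
Taking $x^*\in N(\ox;\O)$ gives the inclusion by \eqref{closure}. The converse holds because $\sigma_D$ is $\tau_c$-continuous. $\h$\medskip

The closure in (i) can be dropped if the intersections of $\Sigma(\ox)$ with balls are weak$^*$ closed. For separable $X$ this only asks that $\Sigma(\ox)$ be weak$^*$ {\em sequentially} closed, and in $\R^n$ it is the normal closedness condition of \cite{MP2}. Thus Theorem~\ref{main}(i) contains both assertions of \cite[Theorem~3.12]{MP2}.

Lemma~\ref{pen} also upgrades the fuzzy intersection rule of \cite{PA} from the weak$^*$ topology to $\tau_c$.

\begin{Proposition}\label{fz} {\bf (fuzzy rule with compact convergence).} Let $\{\O_i\}_{i\in\I}$ be closed sets and $\ox\in\O:=\bigcap_i\O_i$. Then for every $\ve>0$ we have
\[
N(\ox;\O)\subset\cl_{\tau_c}\Big\{\sum_{i\in I}x^*_i\;\Big|\;x^*_i\in\Hat N(x_i;\O_i),\;x_i\in\O_i\cap(\ox+\ve\B),\;I\subset\I\mbox{ finite}\Big\}.
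\]
In particular, $N(0;\O)\subset\cl_{\tau_c}\Sigma(0)$ if all the sets $\O_i$ are cones.
\end{Proposition}
{\bf Proof.} Weak$^*$ convergent sequences converge in $\tau_c$, so it is enough to consider $x^*\in\Hat N(x;\O)$ with $x\in\O$ and $\|x-\ox\|<\ve$. Fix a compact convex symmetric set $D$ and $\alpha>0$. Take $t>0$ so small that $x+t(D+2\B)\subset\ox+\ve\B$ and that $\la x^*,v\ra<\alpha$ whenever $v\in D$ and $x+tv\in\O$. Put $C_i:=(\O_i-x)/t$. The compact sets
\[
\big\{v\in D\;\big|\;\la x^*,v\ra\ge\alpha,\;\dist(v;C_i)\le1/m\big\},\quad i\in\I,\;m\in\N,
\]
have empty intersection. As in the proof of Theorem~\ref{formula}, this gives \eqref{pen1} for a finite set $I$ of indices. Lemma~\ref{pen} with $\eta=\alpha$ provides $x^*_i\in\Hat N(x+tv_i;\O_i)$ with $v_i\in D+2\B$ and $\sigma_D(x^*-\sum_{i\in I}x^*_i)\le2\alpha$. It remains to use \eqref{closure}. $\h$

\begin{Example}\label{ex} {\bf (both improvements are strict).} {\rm

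{\bf (i)} {\em Condition \eqref{one} is weaker than the CHIP in $\R^2$.} For $i\in\N$ let $\O_i$ be the epigraph of the function $s\mapsto|s|\sin(i+\ln|s|)$, with value $0$ at $s=0$. The positive integers are dense modulo $2\pi$, so $\O=T(0;\O)=\epi|\cdot|$. On the other hand, $T(0;\O_i)=\epi(-|\cdot|)$ for every $i$, and the CHIP fails. The choice $x_{ik}=0$, $t_{ik}=e^{-2\pi k}$ gives $S_i=\O_i$, so \eqref{one} holds.

{\bf (ii)} {\em The $\tau_c$-closure can be smaller than the weak$^*$ closure whenever $\dim X=\infty$.} Take $a\in X$ and $a^*\in X^*$ with $\la a^*,a\ra=1$, and linearly independent vectors $c_j\to0$ in $\ker a^*$. Let $K:=\{a\}\cup\{a+c_j\,|\,j\in\N\}$ and $\Lm:=\R_+K$. Near $a+c_j$ the closed cone $\Lm$ is a line, so $N(0;\Lm)$ contains every functional vanishing at $a+c_j$. Each finite-dimensional subspace omits some $a+c_j$, and therefore $N(0;\Lm)$ is weak$^*$ dense in $X^*$. However, every Fr\'echet normal $u^*$ to $\Lm$ satisfies $\min_{v\in K}\la u^*,v\ra\le0$, and this condition is $\tau_c$-closed. Hence $a^*\notin\cl_{\tau_c}N(0;\Lm)$.}
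\end{Example}

\section{Optimality of the Closure Operations}

This section shows that compactness of the set of test directions is necessary for the intersection rule. The proof builds a cone from trajectories that follow a chain of points with no limit point. Closed polygonal rays in noncompact convex sets go back to Klee \cite{K}. The feedback that gives priority to the highest index is that of the patchy vector fields of Ancona and Bressan \cite{AB}. The underlying phenomenon is the failure of Peano's existence theorem in infinite dimensions \cite{G}.

\begin{Theorem}\label{counter} {\bf (failure of the rule on every noncompact set of directions).} Let $D\subset X$ be closed, bounded, convex, symmetric, and not norm compact. Then there are $a^*\in X^*$ and a countable system of closed cones with intersection $\{0\}$, satisfying the CHIP and the NQC at the origin, such that
\begin{equation}\label{gap}
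\sigma_D(a^*-u^*)\ge\tfrac12\;\mbox{ for all }\;u^*\in\Sigma(0).
\end{equation}
If the NQC is not required, two cones suffice, one of them a hyperplane.
\end{Theorem}
{\bf Proof.} Multiplying the norm by a constant, we may assume that $D\subset\B$. Choose linearly independent $a,b\in D$ and functionals $a^*,b^*$ biorthogonal to them. Put $Y:=\ker a^*\cap\ker b^*$ and write $(t,y,r)$ for $ta+y+rb$ with $y\in Y$. The projection of $D$ to $Y$ lies in a multiple of $C:=D\cap Y$. Since $Y$ has codimension two, $C$ is not compact. We proceed in six steps.\medskip

{\bf Step~1:} {\em There are $\ve\in(0,1/2)$ and points $q_0=0,q_1,q_2,\ldots$ in $C$ such that $\|q_{j+1}-q_j\|\le\ve$ and}
\begin{equation}\label{chain}
\big\{j\;\big|\;\dist(q_j;Z)\le4\ve\big\}\;\mbox{ is finite for every totally bounded set }Z\subset X.
\end{equation}
The set $C$ is bounded but not totally bounded. Hence there are $\delta\in(0,1]$ and $e_0=0,e_1,\ldots$ in $C$ with $\dist(e_{l+1};F_l)\ge\delta$, where $F_l:={\rm span}\{e_0,\ldots,e_l\}$. For $l\ge1$ and $\lm\in[0,1]$ we have
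\[
\dist\big((1-\lm)e_l+\lm e_{l+1};F_{l-1}\big)\ge\max\{\lm\delta,\,\delta-2\lm\}\ge\delta^2/4.
\]
So two segments $[e_l,e_{l+1}]$ whose indices differ by at least two are at distance at least $\delta^2/4$. Put $\ve:=\delta^2/50$. Then a ball of radius $5\ve$ meets at most two segments. Divide each segment into finitely many parts of length at most $\ve$, and list the division points in order as $q_0,q_1,\ldots$ Covering $Z$ by finitely many balls of radius $\ve$ gives \eqref{chain}.\medskip

{\bf Step~2:} {\em Construction of the cone.} Put $\rho_0:=1$ and $\rho_j:=2\ve$ for $j\ge1$. For $z\in C$ the number
\[
J(z):=\max\big\{j\ge0\;\big|\;\|z-q_j\|\le\rho_j\big\}
\]
is well defined by \eqref{chain}. The sets $\{z\in C\,|\,J(z)>j\}$ are closed, being locally finite unions of closed sets.

Consider continuous paths $(y,r)\colon[t_0,t_1]\to Y\times\R$ with finitely many affine pieces, where $0<t_0\le t_1$, $y(t_0)=0$, and $r(t_0)=t_0$. Write $z(t):=y(t)/t$. Call such a path {\em admissible} if the interior of each piece is of one of two kinds:
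\begin{itemize}
\item a {\em move of index} $j\ge0$: here $(\dot y,\dot r)=(q_j,0)$, and $J(z(t))=j$ for all $t$;
\item a {\em pause of order} $m\ge1$: here $(\dot y,\dot r)=(0,1/m)$, and for each $t$ there is $j\ge m$ with $\|z(t)-q_j\|\le3\ve$.
\end{itemize}
All the velocities $\dot y$ belong to the convex set $C\ni0$, so $z(t)\in C$. From $t\dot z=\dot y-z$ we get $\|\dot z\|\le2/t$. With $\kappa:=e^{\ve/2}$ it follows that
\begin{equation}\label{lip}
\|z(t')-z(t)\|\le\ve\;\mbox{ whenever }\;t\le t'\le\kappa t.
\end{equation}
While $\dot y=q_j$, the vector $t(z(t)-q_j)$ is constant, and hence
\begin{equation}\label{decay}
\frac{d}{dt}\|z(t)-q_j\|=-\frac{\|z(t)-q_j\|}{t}.
\end{equation}

Let $\Gamma$ be the set of endpoints $(t_1,y(t_1),r(t_1))$ of admissible paths, and let $\Lm:=\cl\Gamma$. For $\lm>0$ the rescaled path $t\mapsto\lm(y,r)(t/\lm)$ is admissible together with $(y,r)$. Thus $\Lm$ is a closed cone. Its points satisfy $\|y\|\le t$ and $r\ge0$.\medskip

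{\bf Step~3:} {\em We have}
\begin{equation}\label{normals}
\inf_{j\ge0}\la u^*,a+q_j\ra\le0\;\mbox{ for all }\;u^*\in N(0;\Lm).
\end{equation}
Fix $m\in\N$. Any admissible path can be continued to any later time using only moves of indices $j<m$ and pauses of order $m$. Indeed, let $t$ be the current time and $j:=J(z(t))$.

If $j<m$, use the velocity $(q_j,0)$ until $z$ first enters the closed set $\{J>j\}$. By \eqref{decay} we have $J(z)=j$ until then, so this is a move. If $j\ge m$, use the velocity $(0,1/m)$ on $[t,\kappa t]$, which is a pause by \eqref{lip}. At most $m$ moves occur in succession, and each pause multiplies the time by $\kappa$. Hence the prescribed final time is reached after finitely many pieces.

Let $K_m$ be the convex hull of the finite set $E_m:=\{a+q_j\,|\,j<m\}\cup\{a+b/m\}$. We have shown that $x+sK_m$ meets $\Gamma$ for all $x\in\Gamma$ and $s>0$. Since $K_m$ is compact, $x+sK_m$ meets $\Lm$ for all $x\in\Lm$ and $s>0$. Consequently $K_m$ meets $T(x;\Lm)$. Every Fr\'echet normal $u^*$ to $\Lm$ at any point therefore satisfies $\min_{v\in E_m}\la u^*,v\ra\le0$. This condition is weak$^*$ closed, so it holds for all $u^*\in N(0;\Lm)$ and all $m$.

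If the infimum in \eqref{normals} were positive, we would get $\la u^*,a+b/m\ra\le0$ for all $m$. Then $\la u^*,a+q_0\ra=\la u^*,a\ra\le0$, a contradiction.\medskip

{\bf Step~4:} {\em A function that increases during moves.} Define $w_j>0$ recursively by $\ve w_j=1+2\sum_{i<j}w_i$, and put
\[
V(z):=\sum_{j\ge0}w_j\max\big\{0,\,\rho_j-\|z-q_j\|\big\},\quad z\in C.
\]
The sum is locally finite, so $V$ is nonnegative and locally Lipschitzian. During a move of index $j$ the terms with larger indices vanish. In particular $\|z-q_{j+1}\|>2\ve$, and so $\|z-q_j\|>\ve$. By \eqref{decay} and $\|\dot z\|\le2/t$ we obtain
\begin{equation}\label{lyap}
\frac{d}{dt}V(z(t))\ge\frac1t\Big(\ve w_j-2\sum_{i<j}w_i\Big)=\frac1t\quad\mbox{a.e.\ during moves}.
\end{equation}

{\bf Step~5:} {\em We have $\Lm\cap\ker b^*=\{0\}$.} A nonzero point $(t,y,0)\in\Lm$ would have $t>0$. After rescaling, there would be admissible paths $(y_k,r_k)$ on intervals $[s_k,1]$ such that $y_k(1)$ converges and $r_k(1)\to0$. Note that $s_k\le r_k(1)\to0$. Extend $y_k$ by zero to $(0,s_k]$; estimate \eqref{lip} remains valid for $z_k(t):=y_k(t)/t$. Put
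\[
\theta_l:=\kappa^{-l},\qquad Z_l:=\big\{z_k(\theta_l)\;\big|\;k\in\N\big\},\quad l=0,1,\ldots
\]

We show by induction that each $Z_l$ is totally bounded. This is clear for $l=0$. If $Z_l$ is totally bounded, then \eqref{chain} and \eqref{lip} give $n_l\in\N$ such that
\begin{equation}\label{far}
\|z_k(t)-q_j\|>3\ve\;\mbox{ for all }\;j>n_l,\;k\in\N,\;t\in[\theta_{l+1},\theta_l].
\end{equation}
On this time interval all the indices of moves and all the orders of pauses are therefore at most $n_l$. Hence $y_k(\theta_l)-y_k(\theta_{l+1})$ lies in the compact set $(\theta_l-\theta_{l+1})\co\{q_0,\ldots,q_{n_l}\}$ for every $k$, and $Z_{l+1}$ is totally bounded. Thus \eqref{far} holds for every $l$.

Now fix $l\ge1$ and put $n:=\max\{n_0,\ldots,n_{l-1}\}$ and $W:=\sum_{j\le n}w_j$. For large $k$ we have $s_k\le\theta_l$. During pauses in $[\theta_l,1]$ we have $\dot r_k\ge1/n$, so their total length is at most $nr_k(1)$. During these pauses $\frac{d}{dt}V(z_k(t))\ge-2W/t$ a.e.\ by \eqref{far}. Together with \eqref{lyap} and $V\ge0$ this gives
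\[
V(z_k(1))\ge\int_{\theta_l}^1\frac{dt}{t}-\frac{2W+1}{\theta_l}\,nr_k(1).
\]
On the other hand, $V(z_k(1))\le\sum_{j\le n_0}w_j$ by \eqref{far} for $l=0$. Letting $k\to\infty$, we obtain $\sum_{j\le n_0}w_j\ge l\ve/2$. This is impossible for large $l$.\medskip

{\bf Step~6:} {\em The systems of cones.} Take $\Lm$ together with the half-spaces $H_i:=\{(t,y,r)\,|\,r\le t/i\}$, $i\in\N$. A common point has $r=0$, so the intersection is $\{0\}$ by Step~5. The CHIP holds because the sets are closed cones.

We have $N(0;H_i)=\R_+(b^*-a^*/i)$ and $\la b^*-a^*/i,a+q_j\ra=-1/i$. Suppose that
\[
u^*+\sum_{i=1}^\infty\lm_i(b^*-a^*/i)=0\;\mbox{ with }\;u^*\in N(0;\Lm)\;\mbox{ and }\;\lm_i\ge0.
\]
Then $\la u^*,a+q_j\ra=\sum_i\lm_i/i$ for all $j$. By \eqref{normals} all $\lm_i$ vanish, and so does $u^*$. This is the NQC.

Normals to $H_i$ are nonpositive at each $a+q_j$, so the inequality in \eqref{normals} extends to all $u^*\in\Sigma(0)$. Since $(a+q_j)/2\in D$, we get
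\[
\sigma_D(a^*-u^*)\ge\tfrac12\sup_{j\ge0}\big(1-\la u^*,a+q_j\ra\big)\ge\tfrac12,
\]
which is \eqref{gap}. The same estimate holds for the pair $\{\Lm,\ker b^*\}$, because $\la b^*,a+q_j\ra=0$. $\h$\medskip

Combining this construction with Theorem~\ref{main}, we identify all the locally convex topologies allowed in the intersection rule.

\begin{Theorem}\label{opt} {\bf (optimal topologies in the intersection rule).} Let $\tau$ be any locally convex topology on $X^*$.

{\bf (i)} Rule \eqref{rule} holds for every system of closed sets with the CHIP at $\ox$ if and only if $\tau\subset\tau_c$. The same is true if only systems of closed cones at $\ox=0$ are considered.

{\bf (ii)} Rule \eqref{rule} holds for every system of closed sets with the weak CHIP at $\ox$ if and only if $\tau\subset\tau_M$.
\end{Theorem}
{\bf Proof.} Sufficiency is contained in Theorem~\ref{main}. For necessity, note that systems of closed subspaces have both the CHIP and the weak CHIP at the origin. So in either case \eqref{rule} holds for all such systems.

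Let $\xi$ be a $\tau$-continuous linear functional on $X^*$ that is not given by an element of $X$. Then $\ker\xi$ is not weak$^*$ closed, and hence it is weak$^*$ dense. The subspaces $\ker u^*$, $u^*\in\ker\xi$, thus have intersection $\{0\}$. For this system the left-hand side of \eqref{rule} is $X^*$, while $\Sigma(0)=\ker\xi$ is a proper $\tau$-closed subspace. This contradiction shows that every $\tau$-continuous linear functional belongs to $X$.

Let $p$ be a $\tau$-continuous seminorm, and let $D$ be the set of linear functionals $\xi$ on $X^*$ with $|\xi|\le p$. By the above, $D\subset X$. The set $D$ is convex and symmetric, and it is weakly compact by Tychonoff's theorem. The Hahn--Banach theorem gives $p=\sigma_D$. Therefore $\tau\subset\tau_M$, which proves (ii).

In case (i) the set $D$ must be norm compact. Otherwise Theorem~\ref{counter} gives a system of closed cones with $\Hat N(0;\O)=X^*$ and $a^*\notin\cl_\tau\Sigma(0)$. Hence $\tau\subset\tau_c$. $\h$

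\begin{Corollary}\label{norm} {\bf (the rule with the norm closure).} Let $\tau$ be the norm topology of $X^*$.

{\bf (i)} Rule \eqref{rule} holds for all countable systems with the CHIP and the NQC if and only if $\dim X<\infty$.

{\bf (ii)} Rule \eqref{rule} holds for all systems with the weak CHIP if and only if $X$ is reflexive.
\end{Corollary}
{\bf Proof.} For (i) use Theorem~\ref{main}(i), and Theorem~\ref{counter} with $D=\B$. Assertion (ii) is a special case of Theorem~\ref{opt}(ii). $\h$

\section{Applications to Infinite and Semi-Infinite Programming}

Consider the problem
\begin{equation}\label{sip}
\mbox{minimize }\;\ph(x)\;\mbox{ subject to }\;x\in\O_i\;\mbox{ for all }\;i\in\I
\end{equation}
with closed sets $\O_i\subset X$. Following \cite[Section~4]{MP2}, we give both upper and lower subdifferential conditions. The upper subdifferential is $\Hat\partial^+\ph(\ox):=-\Hat\partial(-\ph)(\ox)$.

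\begin{Theorem}\label{nec} {\bf (optimality conditions for arbitrarily many geometric constraints).} Let $\ox$ be a local solution to \eqref{sip} at which $\ph$ is finite.

{\bf (i)} Under \eqref{one} we have $-\Hat\partial^+\ph(\ox)\subset\cl_{\tau_c}\Sigma(\ox)$. Under the weak CHIP the same holds with $\tau_M$.

{\bf (ii)} Suppose that the CHIP holds at $\ox$ and that $\ph$ is Lipschitzian around $\ox$ and directionally differentiable at $\ox$. Then $0\in\cl_{\tau_c}\big(\partial\ph(\ox)+\Sigma(\ox)\big)$.
\end{Theorem}
{\bf Proof.} If $x^*\in\Hat\partial^+\ph(\ox)$, then $0\le\ph(x)-\ph(\ox)\le\la x^*,x-\ox\ra+o(\|x-\ox\|)$ for feasible $x$ near $\ox$. Thus $-x^*\in\Hat N(\ox;\O)$, and Theorem~\ref{main} gives (i).

In (ii) we may assume that $\ph$ is Lipschitzian on $X$. Consider the sets $\epi\ph$ and $\O_i\times\R$, $i\in\I$, at the point $(\ox,\ph(\ox))$. A common element $(v,s)$ of their contingent cones satisfies $s\ge\ph'(\ox;v)$ and, by the CHIP, $v\in T(\ox;\O)$. Local optimality then gives $s\ge0$. Apply Theorem~\ref{formula}(i) in $X\times\R$ with constant base points. It shows that $(0,-1)$ is the $\tau_c$-limit of a net $(y^*_\nu+u^*_\nu,-\lm_\nu)$ with
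\[
(y^*_\nu,-\lm_\nu)\in N\big((\ox,\ph(\ox));\epi\ph\big)\;\mbox{ and }\;u^*_\nu\in\Sigma(\ox).
\]
Since $\lm_\nu\to1$, the elements $(y^*_\nu+u^*_\nu)/\lm_\nu$ eventually belong to $\partial\ph(\ox)+\Sigma(\ox)$, and they converge to zero in $\tau_c$. $\h$\medskip

In $\R^n$ the set $\partial\ph(\ox)$ is compact, so (ii) reads $0\in\partial\ph(\ox)+\cl\Sigma(\ox)$. For this class of costs it is the conclusion of \cite[Theorem~4.2]{MP2} without the NQC and without normal regularity of the feasible set. By Theorem~\ref{opt}, whose necessity part uses only systems with intersection $\{0\}$, the topologies in Theorem~\ref{nec} cannot be replaced by finer locally convex ones even for linear costs.

\begin{thebibliography}{99}
\bibitem{AB} F. Ancona and A. Bressan, Patchy vector fields and asymptotic stabilization, {\em ESAIM Control Optim. Calc. Var.} {\bf 4} (1999), 445--471.

\bibitem{CL} F. H. Clarke and Yu. S. Ledyaev, Mean value inequalities in Hilbert space, {\em Trans. Amer. Math. Soc.} {\bf 344} (1994), 307--324.

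\bibitem{F} M. Fabian, Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss, {\em Acta Univ. Carolin. Math. Phys.} {\bf 30} (1989), 51--56.

\bibitem{FHHMZ} M. Fabian, P. Habala, P. H\'ajek, V. Montesinos and V. Zizler, {\em Banach Space Theory}, Springer, New York, 2011.

\bibitem{G} A. N. Godunov, Peano's theorem in Banach spaces, {\em Funct. Anal. Appl.} {\bf 9} (1975), 53--55.

\bibitem{K} V. L. Klee, Some topological properties of convex sets, {\em Trans. Amer. Math. Soc.} {\bf 78} (1955), 30--45.

\bibitem{M} B. S. Mordukhovich, {\em Variational Analysis and Generalized Differentiation, I: Basic Theory}, Springer, Berlin, 2006.

\bibitem{MPA} B. S. Mordukhovich and P. P\'erez-Aros, New extremal principles with applications to stochastic and semi-infinite programming, {\em Math. Program.} {\bf 189} (2021); arXiv:1911.10850.

\bibitem{MP1} B. S. Mordukhovich and H. M. Phan, Tangential extremal principles for finite and infinite systems of sets, I: Basic theory, {\em Math. Program.} {\bf 136} (2012); arXiv:1101.4178.

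\bibitem{MP2} B. S. Mordukhovich and H. M. Phan, Tangential extremal principles for finite and infinite systems of sets, II: Applications to semi-infinite and multiobjective optimization, {\em Math. Program.} {\bf 136} (2012); arXiv:1101.4176.

\bibitem{PA} P. P\'erez-Aros, Subdifferential formulae for the supremum of an arbitrary family of functions, {\em SIAM J. Optim.} {\bf 29} (2019); arXiv:1801.00724.

\bibitem{VZ} J. Vanderwerff and Q. J. Zhu, A limiting example for the local ``fuzzy'' sum rule in nonsmooth analysis, {\em Proc. Amer. Math. Soc.} {\bf 126} (1998), 2691--2697.
\end{thebibliography}
\end{document}
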